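# A Sharp Lower Bound Theorem for Edge Recovery with Prescribed Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu's lower bound argument for Riesz and Bessel transforms (A lower bound theorem, Amer. J. Math. Sci. 3 (2014)) uses very little about these operators. This suggests asking which bound holds for every operator with given singular values. For planar images with one star-shaped $C^2$ edge, observed in Gaussian white noise, we find the best such bound up to constants, for every sequence of singular values and every noise level. Among the operators sharing its singular values, the Bessel transform of order $\alpha$ is rate optimal for $0<\alpha<1$ and loses by a power of the noise level for $1<\alpha<2$.

**Keywords** Bessel transform; Riesz transform; singular values; minimax risk; waist inequality.

**AMS subject classifications** 62G05, 62C20, 47B06, 94A08

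## 1. Introduction

The difficulty of a linear inverse problem is usually graded by the singular values of its operator. For images with edges, the singular vectors matter as well. Suppose that we observe

$$Y=Kf+\varepsilon W. \tag{1.1}$$

The image $f$ lies in the class $\mathcal E=\mathcal E^2(A)$ of functions on $Q=[0,1]^2$ that are $C^2$ apart from one star-shaped $C^2$ edge (Definition 1). The operator $K$ is bounded from $L^2(Q)$ to a separable Hilbert space, on which $W$ is Gaussian white noise. For a sequence $s_1\ge s_2\ge\cdots\to0$, put

$$\mathcal M(\varepsilon,K)=\inf_{\tilde f}\sup_{f\in\mathcal E}E\|\tilde f-f\|_2^2,\qquad \mathcal M^*(\varepsilon,s)=\inf_{K}\mathcal M(\varepsilon,K),$$

where the last infimum runs over the compact operators with singular values $s_k(K)=s_k$. Thus $\mathcal M^*$ is the best lower bound that can be read from the singular values.

For the Radon transform, Candès and Donoho [3] and Colonna et al. [6] place the minimax risk between $\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$ and $\varepsilon^{4/5}\log\varepsilon^{-1}$. For the Riesz transform $I_\alpha$ and the Bessel transform $B_\alpha$, Hu and Liu [11] obtain the upper bound $\varepsilon^{4/(3+4\alpha)}\log\varepsilon^{-1}$. Hu [10] states the lower bound $\varepsilon^{4/(3+4\alpha)}$, arguing from injectivity and the Hardy–Littlewood–Sobolev inequality alone. For change points on the line, a transition at $\alpha=1/2$ is known ([8, 16]).

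In compressed sensing the operator may be chosen. Images with edges are treated there in [1, 4, 7, 14], for particular kinds of measurements. The closest analogue of our question is the lower bound of Candès and Davenport [2] for sparse vectors, which depends on the matrix through its Frobenius norm. We know of no earlier determination of $\mathcal M^*$.

We prove that, uniformly in $s$ and $\varepsilon$, $\mathcal M^*(\varepsilon,s)$ has the order $m^{-2}$, where $m$ is the least positive integer with

$$m^{-6}\sum_{k=m}^{m^4}s_k^2\min\Big(1,\frac m{\sqrt k}\Big)\le\varepsilon^2$$

(Theorem 1). For $s_k=k^{-\alpha/2}$, the resulting exponent of $\varepsilon$ is

$$\frac{4}{\min(3+4\alpha,\ 4+2\alpha,\ 5+\alpha)},$$

with logarithmic corrections at $\alpha=1/2$ and $\alpha=1$. For $\alpha<1$, no choice of singular vectors improves on the rate of $B_\alpha$. For $1<\alpha<2$, a random construction does (Theorem 2). For general $s$ our optimal operator depends on $\varepsilon$, and we make no claim of computational efficiency.

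The results also correct [10]. The bumps used there have second derivatives of order $m^{2\alpha/(2\alpha+1)}$, so they violate any fixed curvature bound. On the class of Definition 1, the stated bound fails for $B_\alpha$ when $1/2\le\alpha<2$. For $0<\alpha<1/2$ it is true, and it does hold for every operator obeying the Hardy–Littlewood–Sobolev inequality (Theorem 3).

Our lower bound combines the hypercube method of [3], the use of Bessel's inequality by Li and Yau [15], and Gromov's waist theorem [9]. A waist inequality is applied to a different recovery problem in [18]. Our upper bound uses random embeddings of nets, an idea also found in [5].

## 2. Main Theorems

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ for $a\lesssim b\lesssim a$. Up to and including Theorem 1, constants depend only on $A$ and $\rho_0$ below. The disc with centre $x$ and radius $r$ is $D(x,r)$, and $D_r=D(0,r)$. We identify $\mathbb R^2$ with $\mathbb C$, extend functions on $Q$ by zero, and put $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$.

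**Definition 1** Fix $A>0$ and $0<\rho_0\le1/10$. The class $\mathcal E$ consists of the functions $f=f_0+f_11_\Omega$, where $f_0,f_1\in C^2(\mathbb R^2)$ are supported in $Q$, $\|f_i\|_{C^2}\le1$, and

$$\Omega=\{z+re^{i\theta}:0\le r\le\rho(\theta)\}\subset Q$$

for some point $z$ and some $2\pi$-periodic $C^2$ function with $\rho\ge\rho_0$ and $|\rho''|\le A$.

**Definition 2** For an integer $m\ge1$, let

$$J(m)=m^{-6}\sum_{k=m}^{m^4}s_k^2\min\Big(1,\frac m{\sqrt k}\Big),\qquad m(\varepsilon,s)=\min\{m:J(m)\le\varepsilon^2\}.$$

The minimum exists because $J(m)\lesssim s_1^2m^{-3}$. We shall often use the identity $\mathcal M(\varepsilon,cK)=\mathcal M(\varepsilon/c,K)$ and the implication

$$\|K'u\|\le\|Ku\|\ \text{ for all }u\quad\Longrightarrow\quad\mathcal M(\varepsilon,K)\le\mathcal M(\varepsilon,K'). \tag{2.1}$$

To see (2.1), write $K'=CK$ with a contraction $C$. Data for $K'$ are then obtained by applying $C$ to $Y$ and adding independent noise. In particular, raising singular values while keeping the singular vectors cannot increase the risk. So in upper bounds for $\mathcal M^*$ it suffices to have $s_k(K)\le s_k$.

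The first three lemmas serve the lower bounds.

**Lemma 1** ([9]; [12, Theorem 1.1]) Let $1\le l\le M$ and let $\Phi:\mathbb R^M\to\mathbb R^l$ be continuous. Then $\Phi$ has a fibre whose $r$-neighbourhood has standard Gaussian measure at least $P(|N(0,I_l)|\le r)$, for every $r>0$.

**Lemma 2** Let $M=1024m$ and let $\Phi:[0,1]^M\to\mathbb R^{2m}$ be continuous. Then some fibre of $\Phi$ contains at least $e^{31m}$ points with mutual $\ell^1$ distances at least $M/16$.

*Proof.* The normal distribution function, applied to each coordinate, is a contraction that carries Gaussian measure to volume on the cube. Compose $\Phi$ with it and apply Lemma 1 with $r=2\sqrt m$. We obtain a fibre whose $\ell^1$ neighbourhood of radius $2\sqrt{mM}=M/16$ fills at least half of the cube.

Take a maximal $M/16$-separated subset of this fibre. The $\ell^1$ balls of radius $M/8$ about its points cover that neighbourhood. A uniform point of the cube has mean $\ell^1$ distance at least $M/4$ from any given point. By Hoeffding's inequality, each ball therefore occupies volume at most $e^{-M/32}$. Hence there are at least $e^{32m}/2$ balls. ∎

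We next build a continuous family of edges. Let $M=1024m$. Fix a nonzero $h\in C_c^\infty(0,2\pi)$ with $\int h=0$, and put $h_j(\theta)=M^{-2}h(M\theta-2\pi j)$ for $0\le j<M$. For $t\in[0,1]^M$ and $\sigma\in[0,1]$, define sets $\Omega_t$ and signed measures $\mu_{j,\sigma}$ by

$$\Omega_t=\Big\{re^{i\theta}:r^2\le1+\sum_jt_jh_j(\theta)\Big\},\qquad \int v\,d\mu_{j,\sigma}=\frac12\int_0^{2\pi}h_j(\theta)\,v\Big(\sqrt{1+\sigma h_j(\theta)}\,e^{i\theta}\Big)d\theta.$$

Integration in polar coordinates gives

$$1_{\Omega_t}-1_{\Omega_0}=\sum_j\int_0^{t_j}\mu_{j,\sigma}\,d\sigma,\qquad\|1_{\Omega_t}-1_{\Omega_{t'}}\|_2^2\sim m^{-3}|t-t'|_1. \tag{2.2}$$

The bumps $\psi_j=\int_0^1\mu_{j,\sigma}d\sigma$ are disjointly supported functions with $\|\psi_j\|_2^2\sim m^{-3}$.

We move this family by a random similarity. Let $z$ be uniform on $[0.45,0.55]^2$, and let $\zeta$ be independent and uniform on $\{1/8\le|\zeta|\le1/4\}$. Define $Uu(z+\zeta x)=u(x)$, and for measures put $\langle U\mu,v\rangle=|\zeta|^2\int v(z+\zeta x)d\mu(x)$. If $\|h\|_{C^2}$ and $a_0$ are small enough constants, then $aU1_{\Omega_t}\in\mathcal E$ for all $m,t,z,\zeta$ and $0<a\le a_0$.

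**Lemma 3** Let $\mu$ be $\mu_{j,\sigma}$ or $\psi_j$.

(i) For $R>0$, $\ \int_{|\eta|\le R}|\hat\mu|^2\lesssim\min(m^{-8}R^4,m^{-5}R)$.

(ii) For $v\in L^2(\mathbb R^2)$,

$$E\langle U\mu,v\rangle^2\lesssim\int\frac{|\hat v(\xi)|^2}{|\xi|^2}\int_{|\xi|/8\le|\eta|\le|\xi|/4}|\hat\mu(\eta)|^2d\eta\,d\xi\lesssim m^{-6}\int|\hat v(\xi)|^2\min\Big(\frac{|\xi|^2}{m^2},\frac m{|\xi|}\Big)d\xi.$$

(iii) If $M^{-1}\sum_jE\|KU\psi_j\|^2\lesssim\varepsilon^2$, then $\mathcal M(\varepsilon,K)\gtrsim m^{-2}$.

*Proof.* (i) The measure $\mu$ has mean zero, total variation $O(m^{-3})$ and support of diameter $O(1/m)$. Hence $|\hat\mu(\eta)|\lesssim m^{-4}|\eta|$, which gives the first bound. Since $|\mu|(D(x,r))\lesssim m^{-2}r$, the second follows from

$$\int|\hat\mu|^2e^{-\pi|\eta|^2/R^2}d\eta=R^2\iint e^{-\pi R^2|x-y|^2}d\mu(x)d\mu(y)\lesssim m^{-5}R.$$

(ii) Plancherel's theorem in $z$ bounds the mean over $z$ by $C\int|\hat v(\xi)|^2|\hat\mu(\bar\zeta\xi)|^2d\xi$. The point $\bar\zeta\xi$ is uniform on the stated annulus. Now apply (i).

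(iii) For some value of $U$, half of the indices satisfy $\|KU\psi_j\|\lesssim\varepsilon$. Let $t_j\in\{0,1\}$ for these indices and $t_j=0$ for the others. Assouad's lemma ([17]), applied to the images $a_0U1_{\Omega_t}$, gives a risk $\gtrsim Mm^{-3}$. ∎

The remaining lemmas serve the upper bounds. Let $\phi=c\exp(-1/(1-|x|^2))$ on $D_1$ and $\phi=0$ elsewhere, with $\int\phi=1$. Put $\chi=\Delta\phi$, $\phi_R=R^2\phi(R\,\cdot)$ and $\chi_R=R^2\chi(R\,\cdot)$. Convolution with $\phi_R$ preserves affine functions, and convolution with $\chi_R$ annihilates them.

**Lemma 4** If $H,H'$ are half-planes and $w=c_0+a1_H-a'1_{H'}$ with real $c_0,a,a'$, then

$$\inf_{c}\|w-c\|_{L^1(D_1)}\lesssim\|\chi*w\|_{L^2(D_5)}.$$

*Proof.* Write $H=\{x\cdot e>\tau\}$ with $|e|=1$, put $p=(e,\tau)$, and do the same for $H'$. Then $\chi*1_H=k_p:=\kappa(x\cdot e-\tau)$, where $\kappa(y)=\frac d{dy}\int\phi(y,y_2)dy_2$ is smooth, odd, and has support $[-1,1]$.

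If $|\tau|,|\tau'|\ge1$, the left side vanishes. So assume $|\tau|\le1$. If $|\tau'|\ge3$, the left side is $\lesssim|a|$, and the right side is $\gtrsim|a|$ because $k_{p'}=0$ on $D_2$.

Let now $|\tau'|\le3$. Replacing $H'$ by its complement if necessary, we may assume $e\cdot e'\ge0$. The pairs $(p,p')$ then range over a compact set. For $p\ne p'$, the functions $k_p,k_{p'}$ are linearly independent in $L^2(D_5)$, since their supports differ. Also $k_p$ and its two derivatives in $p$, namely $-\kappa'(x\cdot e-\tau)$ and $(x\cdot e^\perp)\kappa'(x\cdot e-\tau)$, are linearly independent. Taylor's formula near the diagonal and compactness away from it give

$$\operatorname{dist}(k_p,\mathbb Rk_{p'})\gtrsim|p-p'|.$$

With $d=\|ak_p-a'k_{p'}\|_{L^2(D_5)}$, we get $|a||p-p'|\lesssim d$, and then $|a-a'|\lesssim d+|a|\|k_p-k_{p'}\|\lesssim d$. The left side is at most $C(|a-a'|+|a||p-p'|)$. ∎

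Regard $Q$ as a subset of the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\mathbb T)$, with $-\Delta e_k=\lambda_ke_k$ and $\lambda_k$ nondecreasing. Thus $\lambda_1=0$ and $\lambda_k\sim k$ for $k\ge2$. Write $u_k=\langle u,e_k\rangle$. For $m^2\le n\le m^4$, define

$$q_n(u)^2=\sum_{k\le n}\Big(\frac{\lambda_k}n\Big)^2u_k^2,\qquad\|u\|_{m,n}^2=\sum_{k\le n}u_k^2+\frac{m^2}{\sqrt n}q_n(u)^2.$$

The second term amplifies the frequencies at which a displaced edge stands out from the smooth background. Since $m^2\ge\sqrt n$,

$$\|u\|_{m,n}^2\lesssim\frac{m^2}{\sqrt n}\sum_{k\le n}u_k^2. \tag{2.3}$$

**Lemma 5** For $f,g\in\mathcal E$ and $m^2\le n\le m^4$, $\ \|f-g\|_2^2\lesssim\|f-g\|_{m,n}^2+m^{-2}$.

*Proof.* Let $u=f-g$. By the arithmetic-geometric mean inequality, it suffices to prove

$$\sum_{k>n}u_k^2\lesssim n^{-1/4}q_n(u)+n^{-1}. \tag{2.4}$$

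Put $R=\sqrt n/\Lambda$, where $\Lambda$ is a large constant chosen below. We may assume that $R$ is large, since (2.4) is trivial for bounded $n$. Define

$$b(x)=\inf_{\ell\text{ affine}}R^2\int_{D(x,1/R)}|u-\ell|.$$

Let $N$ be the $6/R$-neighbourhood of the two edges, so that $|N|\lesssim1/R$. Outside $N$ we have $b\lesssim R^{-2}$.

Let $x\in N$. Near its boundary, a set $\Omega$ of Definition 1 has the defining function $y\mapsto|y-z|-\rho(\arg(y-z))$. This function has bounded second derivatives and a gradient of length at least $1$. So in $D(x,6/R)$ the set $\Omega$ differs from a half-plane by area $O(R^{-3})$. Freezing the smooth factors at $x$, we find $w$ as in Lemma 4 with $R^2\int_{D(x,6/R)}|u-w|\lesssim1/R$. That lemma, rescaled, gives

$$b(x)^2\lesssim R^2\int_{D(x,5/R)}|\chi_R*u|^2+R^{-2}.$$

Integrating, we obtain

$$\|b\|_2\le C\big(\|\chi_R*u\|_2+R^{-3/2}\big), \tag{2.5}$$

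with $C$ independent of $\Lambda$.

We also have $|\nabla\chi_R*u|\lesssim Rb$ pointwise, and $\chi_R=R^{-2}\Delta\phi_R$. Splitting the Fourier series of $\chi_R*u$ at $k=n$ therefore yields

$$\|\chi_R*u\|_2\le\Lambda^2q_n(u)+\lambda_{n+1}^{-1/2}\|\nabla\chi_R*u\|_2\le\Lambda^2q_n(u)+C'\Lambda^{-1}\|b\|_2.$$

For large $\Lambda$, the last term is absorbed in (2.5). Thus $\|b\|_2\lesssim q_n(u)+R^{-3/2}$, and

$$\|b\|_1\lesssim|N|^{1/2}\|b\|_2+R^{-2}\lesssim n^{-1/4}q_n(u)+n^{-1}.$$

Since $\phi_{2R}$ preserves affine functions, $R^2\int_{D(x,1/(2R))}|u-\phi_{2R}*u|\lesssim b(x)$. As $u$ is bounded, it follows that

$$\|u-\phi_{2R}*u\|_2^2\lesssim\|u-\phi_{2R}*u\|_1\lesssim\|b\|_1.$$

For large $\Lambda$, convolution with $\phi_{2R}$ multiplies each $e_k$ with $k>n$ by a number of modulus at most $1/2$. This proves (2.4). ∎

**Lemma 6** For each $\nu\ge1$ there are a set $\mathcal N_\nu\subset\mathcal E$ with $\log\#\mathcal N_\nu\lesssim\nu$ and a map $f\mapsto f^\nu$ from $\mathcal E$ to $\mathcal N_\nu$ such that

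$$\|f-f^\nu\|_2+\|f-f^\nu\|_{m,n}\lesssim1/\nu\qquad(m\le\nu\le2m^{3/2},\ m^2\le n\le m^4).$$

*Proof.* A bounded set of $C^2$ functions on a $d$-dimensional cube has $\delta$-entropy $O(\delta^{-d/2})$ in the supremum norm ([13]). Fix one representation of each $f\in\mathcal E$. We can then divide $\mathcal E$ into $e^{O(\nu)}$ cells, in each of which $f_0,f_1$ vary by at most $1/\nu$ and $z,\rho$ vary by at most $\nu^{-2}$. Choose one element of each cell, and let $f^\nu$ be the one in the cell of $f$. Then

$$u:=f-f^\nu=w_0+w_11_\Omega+w_2,$$

where $\|w_i\|_\infty\le1/\nu$ and $\|w_i\|_{C^2}\le2$ for $i=0,1$, while $|w_2|\le1$ and $w_2$ is supported within $O(\nu^{-2})$ of $\partial\Omega$. Hence $\|u\|_2\lesssim1/\nu$.

If $R$ is a large constant multiple of $\sqrt n$, then $q_n(u)\lesssim\|\chi_R*u\|_2$. The function $\chi_R*(w_0+w_11_\Omega)$ is $O(1/\nu)$ within distance $1/R$ of $\partial\Omega$, and $O(R^{-2})$ elsewhere. The function $\chi_R*w_2$ has supremum $O(R\nu^{-2})$ and $L^1$ norm $O(\nu^{-2})$. Therefore

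$$mn^{-1/4}q_n(u)\lesssim mR^{-1/2}\big(R^{-2}+R^{-1/2}\nu^{-1}+R^{1/2}\nu^{-2}\big)\lesssim m^{-3/2}+\nu^{-1}\lesssim\nu^{-1}.\qquad∎$$

**Lemma 7** Suppose that an operator $T$ satisfies

(a) $\|T(f-f^m)\|\lesssim1/m$ for all $f\in\mathcal E$;

(b) $\|g-g'\|_2\lesssim\|T(g-g')\|+1/m$ for all $g,g'\in\mathcal N_m$.

Then $\mathcal M(\varepsilon,T)\lesssim m^{-2}+\varepsilon^2m$ for all $\varepsilon>0$.

*Proof.* Let $\tilde f$ minimize $\|Tg\|^2-2\langle Y,Tg\rangle$ over $g\in\mathcal N_m$, and put $d=\|T(\tilde f-f^m)\|$. Comparison with $g=f^m$ gives $d^2\le2d\|T(f-f^m)\|+2\varepsilon dZ$. Here $Z$ is the largest modulus of at most $\#\mathcal N_m$ standard normal variables, so $EZ^2\lesssim m$. By (a), $Ed^2\lesssim m^{-2}+\varepsilon^2m$. By (b) and Lemma 6, $\|\tilde f-f\|_2\lesssim d+1/m$. ∎

These lemmas determine $\mathcal M^*$.

**Theorem 1** For every sequence $s_1\ge s_2\ge\cdots\to0$ and every $\varepsilon>0$,

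$$\mathcal M^*(\varepsilon,s)\sim m(\varepsilon,s)^{-2},$$

with constants depending only on $A$ and $\rho_0$.

*Proof.* **Lower bound.** Let $m=m(\varepsilon,s)$, and write $\|Ku\|^2=\sum s_k^2\langle u,v_k\rangle^2$ with $(v_k)$ orthonormal in $L^2(Q)$. The values $s_k$ with $k<m$ may be arbitrarily large, so our test images must agree exactly in those directions.

We first treat the range $m\le k\le m^4$. Let $n\ge m$ and $l=n-m+1$. By Bessel's inequality, $\sum_{k=m}^n|\hat v_k(\xi)|^2\le1$, and this sum has integral $l$. Its integral against $\min(1,m/|\xi|)$ is thus at most $l$. Splitting at $|\xi|=\sqrt l$ shows that this integral is also $O(m\sqrt l)$. By Lemma 3(ii),

$$\sum_{k=m}^nE\langle U\mu_{j,\sigma},v_k\rangle^2\lesssim m^{-6}\min(l,m\sqrt l)\lesssim m^{-6}\sum_{k=m}^n\min\Big(1,\frac m{\sqrt k}\Big).$$

Put $\gamma_j(\sigma)=(s_k\langle U\mu_{j,\sigma},v_k\rangle)_{k=m}^{m^4}$. Summation by parts gives $E|\gamma_j(\sigma)|^2\lesssim J(m)\le\varepsilon^2$. We can therefore fix $U$ so that

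$$\sum_j\int_0^1|\gamma_j(\sigma)|^2d\sigma\lesssim m\varepsilon^2.$$

The left side is the squared Hilbert–Schmidt norm of the operator $\Gamma\omega=\sum_j\int_0^1\omega_j\gamma_j\,d\sigma$ on $L^2[0,1]^M$. If $\Pi$ projects onto its first $m$ left singular vectors, then $\|(1-\Pi)\Gamma\|^2\lesssim\varepsilon^2$.

Let $F_t=U1_{\Omega_t}$ and $\omega^t=(1_{[0,t_j]})_j$. By (2.2), $\Gamma\omega^t=(s_k\langle F_t-F_0,v_k\rangle)_{k=m}^{m^4}$. The map

$$\Phi(t)=\big((\langle F_t,v_k\rangle)_{k<m},\ \Pi\Gamma\omega^t\big)$$

is continuous and has at most $2m$ coordinates. Suppose that $\Phi(t)=\Phi(t')$. Since $\|\omega^t-\omega^{t'}\|^2\le M$ and $s_{m^4}^2\le2m^3J(m)$, we have

$$\|K(F_t-F_{t'})\|^2\le M\|(1-\Pi)\Gamma\|^2+s_{m^4}^2\|F_t-F_{t'}\|_2^2\lesssim m\varepsilon^2.$$

Lemma 2 and (2.2) now supply at least $e^{31m}$ images $aF_t\in\mathcal E$ from one fibre, with mutual squared distances $\gtrsim a^2m^{-2}$. For a small constant $a$, the Kullback–Leibler divergences between their data are at most $m$. By Fano's inequality ([17]), every test among them has average error probability at least $1-(m+\log2)/(31m)>1/2$. Hence $\mathcal M(\varepsilon,K)\gtrsim m^{-2}$.

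**Upper bound.** For any $m\ge1$ we have $J(m)\le J_1(m)+J_2(m)$, where

$$J_1(m)=m^{-6}\sum_{k=m}^{m^2}s_k^2,\qquad J_2(m)=m^{-5}\sum_{k=m^2}^{m^4}\frac{s_k^2}{\sqrt k}.$$

For each $i\in\{1,2\}$ with $J_i(m)>0$, we construct an operator $K_i$ with $s_k(K_i)\le s_k$ and

$$\mathcal M(\varepsilon,K_i)\lesssim m^{-2}\big(1+\varepsilon^2/J_i(m)\big)\qquad(\varepsilon>0). \tag{2.6}$$

This suffices. If $m(\varepsilon,s)=1$, the zero estimator gives the bound. Otherwise take $m=m(\varepsilon,s)-1$, for which one of the $J_i(m)$ exceeds $\varepsilon^2/2$.

*The Fourier operator.* Let $K_2u=(s_ku_k)_{k\ge1}$. Put $d_n=s_n^2-s_{n+1}^2$ for $m^2\le n<m^4$ and $d_{m^4}=s_{m^4}^2$. Summation by parts shows that

$$V:=\sum_{n=m^2}^{m^4}d_n\sqrt n\ge\tfrac12m^5J_2(m).$$

Let $T$ be an operator with $\|Tu\|^2=V^{-1}\sum_nd_n\sqrt n\,\|u\|_{m,n}^2$. This is a convex combination, so Lemmas 6 and 5 give (a) and (b) of Lemma 7. By (2.3),

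$$\|K_2u\|^2\ge\sum_nd_n\sum_{k\le n}u_k^2\gtrsim m^{-2}V\|Tu\|^2\gtrsim m^3J_2(m)\|Tu\|^2.$$

Lemma 7 and (2.1) give (2.6) for $i=2$.

*The random operator.* Let $n=m^2$. Choose a linear map $X:L^2(Q)\to\mathbb R^n$ with $|Xu|=\|u\|_{m,n}$. By (2.3), $\|X\|\lesssim\sqrt m$. Put

$$\Sigma=\sum_{k\le n}\min(s_k,s_m)^2,\qquad p_k=\Sigma^{-1/2}\min(s_k,s_m),\qquad S=\operatorname{diag}(p_1,\dots,p_n).$$

Then $\Sigma\ge m^6J_1(m)$, $\sum p_k^2=1$ and $p_k^2\le1/m$. Let $G$ be an $n\times n$ matrix of independent standard normal variables, and put $T=SGX$. For a unit vector $x$ and $y>0$,

$$P(|SGx|>1+y)\le e^{-my^2/2},\qquad P(|SGx|\le y)\le(\sqrt e\,y)^m. \tag{2.7}$$

The first inequality is Gaussian concentration. For the second, concavity of the logarithm gives

$$Ee^{-\theta|SGx|^2}=\prod_k(1+2\theta p_k^2)^{-1/2}\le(1+2\theta/m)^{-m/2},$$

and we apply Markov's inequality with $\theta=m/(2y^2)$.

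Let $\nu_i=2^im$ for $0\le i\le I$, where $\sqrt m\le2^I<2\sqrt m$. Use $E\|G\|\le2m$, (2.7) and union bounds over the nets. With suitable constants, each of the following events has probability at least $0.9$:

- $\|G\|\lesssim m$;
- $|T(g-g')|\gtrsim\|g-g'\|_{m,n}$ for all $g,g'\in\mathcal N_m$;
- $|T(g-g')|\lesssim2^{i/2}\|g-g'\|_{m,n}$ for all $i<I$, $g\in\mathcal N_{\nu_i}$ and $g'\in\mathcal N_{\nu_{i+1}}$.

Fix $G$ for which all three hold. The second event and Lemma 5 give (b). The other two and Lemma 6 give (a), because

$$|T(f-f^m)|\le\sum_{i<I}|T(f^{\nu_{i+1}}-f^{\nu_i})|+\|SG\|\,\|f-f^{\nu_I}\|_{m,n}\lesssim\sum_{i<I}\frac{2^{i/2}}{2^im}+\frac{\sqrt m}{m^{3/2}}\lesssim\frac1m.$$

Finally, $T$ has rank at most $n$, and $s_k(T)\le p_k\|G\|\|X\|\lesssim s_k(m^3/\Sigma)^{1/2}$ for $k\le n$. For a small constant $c$, the operator $K_1=c(\Sigma/m^3)^{1/2}T$ thus has $s_k(K_1)\le s_k$. Lemma 7 gives $\mathcal M(\varepsilon,K_1)\lesssim m^{-2}+\varepsilon^2m^4/\Sigma$, which implies (2.6) for $i=1$. ∎

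We return to the operators of [10]. Up to normalization, $I_\alpha$ and $B_\alpha$ are the Fourier multipliers $|2\pi\xi|^{-\alpha}$ and $(1+|2\pi\xi|^2)^{-\alpha/2}$, acting from $L^2(Q)$ to $L^2(\mathbb R^2)$. The Sobolev norms of $\mathbb R^2$ and $\mathbb T$ are equivalent on functions supported in $Q$, so

$$\|B_\alpha u\|_2^2\sim\sum_kk^{-\alpha}u_k^2. \tag{2.8}$$

Hence $s_k(B_\alpha)\lesssim k^{-\alpha/2}$. The reverse inequality follows by testing on the span of $k$ disjoint translates of a smooth bump of width $\sim k^{-1/2}$.

For $0<\alpha<1$ we have $\|I_\alpha u\|_2\sim\|B_\alpha u\|_2$ on $L^2(Q)$, because $\sup_{|\xi|\le1}|\hat u|\lesssim\|B_\alpha u\|_2$. By the Fourier slice theorem, the $L^2$ norm of the Radon transform of $u$ is a constant times $\|I_{1/2}u\|_2$. From now on, constants may also depend on $\alpha$ and on the constants in the hypotheses.

**Theorem 2** Let $\alpha>0$ and $s_k\sim k^{-\alpha/2}$. Then, as $\varepsilon\to0$,

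$$\mathcal M^*(\varepsilon,s)\sim\begin{cases}\varepsilon^{4/(3+4\alpha)},&0<\alpha<1/2,\\ \varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5},&\alpha=1/2,\\ \varepsilon^{4/(4+2\alpha)},&1/2<\alpha<1,\\ \varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3},&\alpha=1,\\ \varepsilon^{4/(5+\alpha)},&\alpha>1.\end{cases}$$

(i) For $0<\alpha<1$, this rate is attained by $B_\alpha$ and $I_\alpha$. For $\alpha=1/2$ it is also attained by the Radon transform.

(ii) For $1\le\alpha<2$, it is not attained by $B_\alpha$, since $\mathcal M(\varepsilon,B_\alpha)\sim\varepsilon^{4/(4+2\alpha)}$.

(iii) For $\alpha>1$, it is attained by one operator with singular values $s$ that does not depend on $\varepsilon$.

(iv) For $\alpha=1$, every fixed $K$ with singular values $s$ has $\limsup_{\varepsilon\to0}\varepsilon^{-2/3}\mathcal M(\varepsilon,K)>0$.

*Proof.* Let $m\ge2$. The sum $J_1(m)$ has order $m^{-4-2\alpha}$, $m^{-6}\log m$ or $m^{-5-\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The sum $J_2(m)$ has order $m^{-3-4\alpha}$, $m^{-5}\log m$ or $m^{-4-2\alpha}$, according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. Since $J\sim J_1+J_2$, Theorem 1 gives the five rates.

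(i) By (2.8) and (2.1), the bound (2.6) with $i=2$ holds for these operators. For $\alpha<1$ we have $J\sim J_2$, and the claim follows.

(ii) The same bound gives the upper estimate. For the lower one, sum Lemma 3(i) over dyadic annuli:

$$\|B_\alpha U\psi_j\|_2^2\lesssim\int|\hat\psi_j|^2|\eta|^{-2\alpha}d\eta\lesssim\sum_{R\in2^{\mathbb Z}}R^{-2\alpha}\min(m^{-8}R^4,m^{-5}R)\lesssim m^{-4-2\alpha}.$$

Now apply Lemma 3(iii) with $m\sim\varepsilon^{-1/(2+\alpha)}$.

(iii) For $m=2^i$ with $i\ge1$, apply the random construction to the sequence that equals $m^{-\alpha/2}$ for $k\le2m$ and vanishes afterwards. It gives an operator $K^{(i)}$ of rank at most $2m$ and norm at most $m^{-\alpha/2}$, with

$$\mathcal M(\varepsilon,K^{(i)})\lesssim m^{-2}(1+\varepsilon^2m^{5+\alpha}).$$

Let $Ku=(K^{(i)}u)_{i\ge1}$. The first $i$ blocks have total rank below $2^{i+2}$, and the others together have norm $O(2^{-i\alpha/2})$. So $s_k(cK)\le s_k$ for a small constant $c$. By (2.1), with $m\sim\varepsilon^{-2/(5+\alpha)}$, we have $\mathcal M(\varepsilon,cK)\lesssim\varepsilon^{4/(5+\alpha)}$. Raising the singular values of $cK$ to $s$ preserves this bound.

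(iv) Let $(v_k)$ be the right singular vectors of $K$, and put $\beta(m)=m^6M^{-1}\sum_jE\|KU\psi_j\|^2$. Use Lemma 3(ii) for $k\le m^4$, and use $s_{m^4}^2\|\psi_j\|_2^2\lesssim m^{-7}$ for the remaining $k$. This gives

$$\beta(m)\lesssim\sum_{k\le m^4}\frac1k\int|\hat v_k|^2\min\Big(\frac{|\xi|^2}{m^2},\frac m{|\xi|}\Big)d\xi+\frac1m.$$

The sum of the minimum over dyadic $m$ is bounded uniformly in $\xi$. Hence $\sum_{i=I}^{2I}\beta(2^i)\lesssim I$ for all $I\ge1$, and so $\beta(m)\lesssim1$ for infinitely many $m$. For these $m$, Lemma 3(iii) gives $\mathcal M(m^{-3},K)\gtrsim m^{-2}$. ∎

The last theorem shows that the inequality used in [10] does force the rate stated there when $\alpha<1/2$. The operator need not be compact, injective or translation invariant.

**Theorem 3** Let $0<\alpha<1/2$ and $p=2/(1+\alpha)$. If $\|Ku\|\lesssim\|u\|_p$ for all $u\in L^2(Q)$, then

$$\mathcal M(\varepsilon,K)\gtrsim\varepsilon^{4/(3+4\alpha)}\qquad(\varepsilon\to0).$$

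This order is attained by $I_\alpha$ and $B_\alpha$.

*Proof.* Let $(v_k)$ be the images under $K^*$ of an orthonormal basis, so that $\|Ku\|^2=\sum\langle u,v_k\rangle^2$. Put $\Theta=\sum|\hat v_k|^2$. Since $K$ is bounded on $L^2(Q)$, we have $\Theta\lesssim1$. For $R\ge1$, Plancherel's theorem gives

$$\int\Theta|\hat\phi_R|^2=\int\|K(1_Q\,\phi_R(\cdot-z))\|^2dz\lesssim\|\phi_R\|_p^2\sim R^{2-2\alpha}.$$

As $|\hat\phi_R|\ge1/2$ on a disc of radius $\sim R$, these two facts imply $\int_{|\xi|\le R}\Theta\lesssim R^{2-2\alpha}$ for all $R>0$.

Sum the first inequality of Lemma 3(ii) over $k$ and exchange the integrals. Then use Lemma 3(i) and $\|\psi_j\|_2^2\sim m^{-3}$. We obtain

$$E\|KU\psi_j\|^2\lesssim\int|\hat\psi_j|^2|\eta|^{-2\alpha}d\eta\lesssim\sum_{R\in2^{\mathbb Z}}R^{-2\alpha}\min(m^{-5}R,m^{-3})\lesssim m^{-3-4\alpha}.$$

Lemma 3(iii) with $m\sim\varepsilon^{-2/(3+4\alpha)}$ gives the lower bound. The transforms $I_\alpha$ and $B_\alpha$ satisfy the hypothesis by the Hardy–Littlewood–Sobolev inequality, and they attain the bound by Theorem 2(i). ∎
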